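# Backward Locking Is the Price of Isometry: The Round Complexity of Backpropagation Through Wide Random Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network is split over $K$ devices, backpropagation visits them one after another. Delayed-gradient methods keep the devices busy, but the error signal still takes $K$ steps to cross the network. We ask how many rounds one backward pass needs if each device may broadcast $R$ bits per entry of its Jacobian, with arbitrary messages and free local computation. We study independent random Jacobians, each the product of a fixed bounded matrix and a Haar orthogonal matrix, with width large compared with depth.

The answer is governed by the variance $s^2$ of the squared singular values. For fixed $R>0$ and fixed relative error below one, the optimal number of rounds is $\min\{K,1/s^2\}$, up to a factor $O(\log^2K)$. Thus ReLU-like Jacobians can be crossed in $O(\log^2K)$ rounds, whereas isometric Jacobians need $\Omega(K)$. When $K\to\infty$ and $s^2K\to0$, the optimum is $(D(R)+o(1))K$, where $D$ is the distortion–rate function of a random orthogonal matrix, which we give in closed form.

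## 1 Introduction

A model that does not fit on one device is usually cut into consecutive modules. Each module must then wait for the error signal of the module above it. This is known as backward locking. Jaderberg et al. [2] replace the missing signal by a prediction. Huo et al. [3] use the correct signal of an earlier sample. The Ouroboros algorithm of Yang et al. [1] extends the second approach to language models with tied embeddings, whose gradient has a part that must cross the whole network. Analyses of delayed methods bound the harm done by a given delay [1, 3, 4]. They leave open how much delay is necessary.

Some methods shorten the backward pass itself. A parallel scan [5] exchanges whole Jacobians, and a recent variant changes the architecture to make them small [6]. Multigrid methods [7, 8] correct a coarse model iteratively. In the other direction, Colin et al. [9] prove that the cost of smooth optimization is proportional to depth in the worst case. Their bound covers algorithms restricted to the linear span of forward and backward evaluations. It does not cover methods that transmit compressed Jacobians, and it does not say which networks are hard.

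We study these questions for the random Jacobians used in the theory of signal propagation [10], and make three contributions.

(*i*) We give a protocol that crosses $K$ non-isometric modules in $O(\log^2K/(Rs^2))$ rounds, for bounded Jacobians, fixed error and $R\le1$ (Theorem 1).

(*ii*) For wide Haar orthogonal modules, we prove a sharp threshold at $D(R)K$ rounds as $K\to\infty$. Above it the error signal can be recovered. Below it no protocol does noticeably better than outputting zero (Theorem 2).

(*iii*) We extend the lower bound to other spectra. At fixed rate and large width, this determines the round complexity for every bounded spectrum up to $O(\log^2K)$ (Theorem 3 and Corollary 1).

Keeping Jacobians close to isometries is a standard way to make deep networks trainable [10]. In this model it is also what makes their backward pass sequential.

## 2 Preliminary and Related Works

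We write $\langle A,B\rangle=\operatorname{tr}A^\top B$ and $\tau(A)=\operatorname{tr}A/d$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

### 2.1 Backpropagation

Number the devices in the order of the backward pass. Device $j$ holds the transposed Jacobian $W_j\in\mathbb R^{d\times d}$ of its module. Starting from the unit error signal $v$ at the output, backpropagation computes

$$v_0=v,\qquad v_j=W_jv_{j-1},\quad j=1,\dots,K.$$

The input embedding needs $v_K$ to form its gradient.

### 2.2 Protocols

The devices share a blackboard, which initially shows $v$, and a source of random bits. In each round they write simultaneously. A message may be any function of the device's input, the blackboard and the randomness, and the possible messages at each point form a prefix-free set. The output $\hat v$ is any function of the blackboard and the randomness.

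A protocol has **rate** $R$ if each device writes at most $Rd^2$ bits in total. Its **error** is $\mathbb E\|\hat v-v_K\|^2$. Ordinary backpropagation uses $K$ rounds, and its rate tends to zero as $d\to\infty$.

### 2.3 Related Techniques

The task is a linear form of pointer chasing [11]. Langberg et al. [12] prove round lower bounds for exact matrix chains over $\mathbb F_2$ on a line network. Dereziński et al. [13] prove lower bounds for linear systems in the matrix–vector query model. Here the computation is approximate, and the messages can describe every matrix to constant relative accuracy.

Algorithm 1 uses the QR iteration behind Lyapunov exponents [15] as a randomized range finder [16]. Low-rank approximations of this kind also serve as coarse solvers in time-parallel integration [17]. Algorithm 2 is the parareal iteration [14] with a random codebook, and our contribution there is its optimality.

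The lower bound borrows four ideas: energy increments from regularity lemmas [18], Gaussian truncation from noncommutative Khintchine inequalities [19], state evolution [20], and local equilibrium from hydrodynamic limits [21].

## 3 Accelerating the Backward Pass

### 3.1 Overlapping Frames

A long product of non-isometric matrices sends most of every vector into a small subspace. That subspace can be found from the last few factors, so different parts of the network can find their subspaces at the same time.

A *frame* is a $d\times m$ matrix with orthonormal columns. Messages are quantized by subtractive dithering. To send a number $y$ with step $\Delta$, a device writes the integer $k$ nearest to $y/\Delta+u$, where $u$ is public and uniform on $[-\frac12,\frac12]$. The decoded value $\Delta(k-u)$ equals $y$ plus independent centered noise of variance $\Delta^2/12$.

> **Algorithm 1.** *Parameters:* rank $m$, window $n$, noise level $\eta$.
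>
> 1. For each $a\in\{0,n,2n,\dots\}$ with $a<K$, fix a frame $U^a_a$. The span of $U^0_0$ must contain $v$.
> 2. In round $t=1,\dots,2n$, for all $a$ in parallel, device $j=a+t\le K$ sends $W_jU^a_{j-1}$ with $\Delta^2/12=\eta/d$. Call the decoded matrix $Y^a_j$. Let $U^a_j$ be a frame whose span contains its columns.
> 3. Set $x_0=v$ and $x_j=Y^a_j(U^a_{j-1})^\top x_{j-1}$, where $a$ is the smallest starting position with $j\le a+2n$. Output $x_K$.

### 3.2 Sketches with Delayed Corrections

Orthogonal matrices have no dominant subspace. For them we combine predicted and delayed signals.

> **Algorithm 2.** *Parameter:* sketch rate $R_0$.
>
> 1. Each device $j$ has its own public list of $2^{\lfloor R_0d^2\rfloor}$ independent Haar matrices. In the first round it names the matrix $C$ maximizing $\langle W_j,C\rangle$. Set $\hat W_j=\rho_dC$, with $\rho_d$ as in Lemma 1(b) for rate $R_0$.
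> 2. Put $x_{-1,j}=0$ for all $j\ge0$, and $x_{t,0}=v$ for $t\ge0$. For $t=0,\dots,r-1$, set
> $$x_{t,j}=W_jx_{t-1,j-1}+\hat W_j(x_{t,j-1}-x_{t-1,j-1}).$$
> For $t\ge1$, device $j$ sends the first term in round $t+1$, rounded to Euclidean accuracy $1/d$.
> 3. Output $x_{r-1,K}$.

## 4 Round Complexity Analysis

All proofs are in the appendix.

**Assumption 1 (Random Jacobians).** We have $W_j=SO_j$, where $O_1,\dots,O_K$ are independent Haar orthogonal matrices and device $j$ knows $O_j$. The matrix $S$ is public and positive semidefinite, with $\tau(S^2)=1$ and $\|S\|^2\le\Lambda$. The signal $v$ is independent of the $O_j$ and uniform on $\{\pm d^{-1/2}\}^d$.

Under this assumption $\mathbb E\|v_j\|^2=1$, so the output zero has error one. Define

$$s^2=\tau\big((S^2-I)^2\big),\qquad \mu=\tau(S).$$

Then $1-\mu=\frac12\tau((S-I)^2)\le s^2/2$. Isometric modules have $s=0$. The usual model of a ReLU layer with orthogonal weights and an independent mask has half of its singular values equal to $\sqrt2$ and half equal to zero. There $s^2=1$ and $\Lambda=2$.

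### 4.1 Non-Isometric Jacobians

**Theorem 1.** Let Assumption 1 hold with $s>0$. Let $0<\varepsilon<1$ and $L=\log_2(22K\Lambda/\varepsilon)$. Suppose that $0<R\le L$ and $d\ge2L/R$. With suitable parameters, Algorithm 1 has rate $R$, uses at most

$$2\left\lceil\frac{8\Lambda L^2}{Rs^2}\right\rceil$$

rounds, and satisfies $\mathbb E\|x_j-v_j\|^2\le\varepsilon$ for every $j\le K$.

**Remark 1.** The rate may tend to zero. For the ReLU spectrum and fixed $\varepsilon$, rate $K^{-1/2}$ gives $O(\sqrt K\log^2K)$ rounds.

### 4.2 Isometric Jacobians

Define $D(R)=1-\rho(R)^2$, where

$$\rho(R)=\begin{cases}\sqrt{2R\ln2},&0\le R\le 1/(8\ln2),\\[2pt] 1-\frac{\sqrt e}{2}\,16^{-R},&R\ge1/(8\ln 2).\end{cases}$$

The next lemma identifies $D$ as the distortion–rate function of a large Haar matrix $O$.

**Lemma 1.** Fix $R>0$ and let $d\to\infty$.

(a) Uniformly over sets $B$ of Haar measure at least $2^{-Rd^2}$,
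$$\|\mathbb E[O\mid O\in B]\|_F^2/d\le\rho(R)^2+o(1).$$

(b) For $2^{\lfloor Rd^2\rfloor}$ independent Haar matrices $C_i$, the number $\rho_d=\mathbb E\max_i\tau(C_i)$ is at least $\rho(R)-o(1)$.

**Theorem 2.** Let Assumption 1 hold with $S=I$. For all $R,\delta>0$ there is $K_0$ such that the following hold when $K\ge K_0$ and $d\ge d_0(K,R,\delta)$.

(a) Algorithm 2 attains rate $R$ and error at most $\delta$ within $(D(R)+\delta)K$ rounds.

(b) Every protocol of rate $R$ with at most $(D(R)-\delta)K$ rounds has error at least $1-\delta$. This remains true if the devices may spend part of their bits in any finite number of uncounted rounds before $v$ is revealed.

**Remark 2.** We have $D(1)\approx0.10$ and $D(2)\approx0.0064$. So one bit per entry shortens a deep isometric backward pass by a factor of about ten, and no protocol at that rate does asymptotically better.

### 4.3 General Spectra

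**Theorem 3.** For all $R,\delta>0$ there is $n_0$ with the following property. Let Assumption 1 hold and let $0<\varepsilon<1$. Suppose that $n_0\le n\le K$, that $\mu^n\ge\sqrt\varepsilon+\delta$, and that $d\ge d_0(n,R,\delta)$. Then every protocol of rate $R$ and error at most $\varepsilon$ uses more than $(D(R)-\delta)n$ rounds.

**Corollary 1.** Fix $R>0$, $\varepsilon\in(0,1)$ and $\Lambda$. Under Assumption 1, let $r^*$ be the least number of rounds of a protocol with rate $R$ and error at most $\varepsilon$. There are $c,C>0$, depending only on $R,\varepsilon,\Lambda$, such that for every $K\ge2$, all sufficiently large $d$ and every $S$,

$$c\min\{K,\,s^{-2}\}\le r^*\le C\min\{K,\,s^{-2}\log^2K\}.$$

Moreover, $r^*/K\to D(R)$ when $K\to\infty$ and $s^2K\to0$, provided $d$ grows fast enough with $K$.

## 5 Conclusions

For wide independent random Jacobians at a fixed rate, the unavoidable delay of a backward pass is, up to logarithms, the smaller of the depth and the number $1/s^2$ of modules over which the singular values spread out. Near isometry, the delay is asymptotically the depth times a distortion–rate function.

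These results count communication rounds for one backward pass and do not charge for local computation. They do not cover the correlated Jacobians of trained networks, and we report no experiments. The factor $\log^2K$ remains open, as does the optimal dependence on $R$ away from isometry.

# Appendix

## A Proof of Theorem 1

Take

$$m=\Big\lfloor\frac{Rd}{2L}\Big\rfloor,\qquad n=\Big\lceil\frac{8\Lambda L^2}{Rs^2}\Big\rceil,\qquad\eta=\frac{\varepsilon}{16K^2}.$$

Then $Rd/(4L)\le m\le d/2$.

**Rate.** A message encodes $N=md$ numbers whose squares sum to at most $\Lambda m$. The transmitted integer vector therefore has norm at most $\sqrt N(\sqrt{\Lambda/(12\eta)}+1)$. Place a unit cube around each such vector and compare volumes. The number of vectors is at most

$$\Big(\sqrt{2\pi e}\,\big(\sqrt{\Lambda/(12\eta)}+\tfrac32\big)\Big)^N\le\big(11K\sqrt{\Lambda/\varepsilon}\big)^N.$$

So $NL$ bits suffice. Each device sends at most two messages, which gives rate $R$.

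**Each frame attracts the signal.** Fix $a$ and write $U=U^a_{j-1}$, $W=W_j$ and $Y^a_j=WU+Z$. Condition on $v$ and on the matrices and dithers of the devices before $j$. Decompose $v_{j-1}=Up+y$ with $U^\top y=0$, and put

$$H=W^\top W,\qquad h=U^\top Hy,\qquad p'=p+h/\Lambda.$$

Then $\|p'\|^2\le2\|v_{j-1}\|^2$ and

$$v_j-Y^a_jp'=W(y-Uh/\Lambda)-Zp'.$$

Since $H\preceq\Lambda I$, the first term has squared norm at most $y^\top Hy-\|h\|^2/\Lambda$.

The matrix $H$ is a Haar conjugate of $S^2$. Hence $\mathbb EH=I$, and in any orthonormal basis an off-diagonal entry of $H$ has second moment

$$\frac{ds^2}{(d-1)(d+2)}\ge\frac{s^2}{2d}.$$

Thus $\mathbb E\|h\|^2\ge ms^2\|y\|^2/(2d)$. The noise $Z$ is centered and independent, with $\mathbb E\|Zp'\|^2=\eta\,\mathbb E\|p'\|^2$. It follows that $u^a_j=\mathbb E\operatorname{dist}(v_j,\operatorname{span}U^a_j)^2$ satisfies

$$u^a_j\le\chi u^a_{j-1}+2\eta,\qquad\chi=1-\frac{ms^2}{2d\Lambda}.$$

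We have $u^0_0=0$, $u^a_a\le1$ and $\chi^n\le e^{-L}\le\varepsilon/(4K)$. Step 3 of the algorithm uses either $a=0$ or a frame with $j-1\ge a+n$. In both cases $u^a_{j-1}\le\varepsilon/(4K)+2K\eta$.

**Error.** With that choice of $a$,

$$v_j-x_j=W(v_{j-1}-UU^\top x_{j-1})-ZU^\top x_{j-1}.$$

Let $\epsilon_j=\mathbb E\|v_j-x_j\|^2$. Use $\mathbb EH=I$, Pythagoras' theorem and $\mathbb E\|x_{j-1}\|^2\le2+2\epsilon_{j-1}$ to get

$$\epsilon_j\le\epsilon_{j-1}+u^a_{j-1}+\eta(2+2\epsilon_{j-1})\le(1+2\eta)\epsilon_{j-1}+\frac{\varepsilon}{2K}.$$

Since $\epsilon_0=0$, we obtain $\epsilon_j\le e^{2\eta K}\varepsilon/2\le\varepsilon$. ∎

## B Proof of Lemma 1

Let $\varphi(\beta)=\beta^2/2$ for $0\le\beta\le\frac12$, and $\varphi(\beta)=\beta-\frac14\ln(2\beta)-\frac38$ for $\beta\ge\frac12$. This function is convex and differentiable. Its conjugate is

$$\varphi^*(\rho)=\begin{cases}\rho^2/2,&0\le\rho\le\frac12,\\ \frac18-\frac14\ln(2-2\rho),&\frac12\le\rho<1,\end{cases}$$

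so $\varphi^*(\rho(R))=R\ln2$. For $b=1,2$, let $V,V'$ be independent Haar orthogonal ($b=1$) or unitary ($b=2$) matrices, and set

$$f_b(A,A')=\frac1{bd^2}\ln\mathbb E\exp\big(bd\operatorname{Re}\operatorname{tr}A^*VA'V'\big),\qquad f_b(A)=f_b(A,I).$$

We use three published facts.

1. We have $f_2(\beta I)\to\varphi(\beta)$ [22, 23].
2. Let $A_d,A'_d$ be uniformly bounded real diagonal matrices. Suppose their symmetrized singular value distributions converge weakly to laws of finite logarithmic energy. Then $f_1(A_d,A'_d)$ and $f_2(A_d,A'_d)$ converge to the same limit [24, Theorem 1.1].
3. For a probability vector $p\in\mathbb R^d$, let $\mathrm{SW}^k(p)$ be the law on partitions $\omega$ of $k$ with weights $\dim(\omega)s_\omega(p)$, where $s_\omega$ is the Schur polynomial. If $p$ majorizes $p'$, these laws can be coupled so that the partition for $p$ dominates the one for $p'$ [25, Theorem 1.11].

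Suppose $\|A\|_F^2=\beta^2d$ with $\beta>0$, and let $p$ be the spectrum of $A^*A/\|A\|_F^2$. Character orthogonality and the hook-content formula give, for unitary $V$,

$$\mathbb E|\operatorname{tr}A^*V|^{2k}=\sum_\omega\frac{\dim(\omega)^2s_\omega(A^*A)}{s_\omega(I)}=k!\,\|A\|_F^{2k}\;\mathbb E_{\omega\sim\mathrm{SW}^k(p)}\prod_{(i,l)\in\omega}\frac1{d+l-i},$$

where the sum is over partitions of $k$ with at most $d$ rows. The product decreases in the dominance order. By Fact 3, every moment is therefore largest when $p$ is uniform. Expanding the exponential gives $f_2(A)\le f_2(\beta I)$.

Next, $f_1(A_d)-f_2(A_d)\to0$ along any sequence with $\|A_d\|_F^2=\beta^2d$. To see this, we may take $A_d$ diagonal. Cap its singular values at $1/\eta$, add $\eta i/d$ to the $i$-th smallest, and replace $I$ by $\operatorname{diag}(1+\eta i/d)$. This changes each $f_b$ by $O(\eta(1+\beta^2))$, by duality of the nuclear and operator norms. Every subsequential limit law now has compact support and bounded density, so Fact 2 applies. Let $\eta\to0$.

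Together with Fact 1, this proves

$$f_1(\beta I)\to\varphi(\beta),\qquad\sup_{\|A\|_F^2=\beta^2d}f_1(A)\le\varphi(\beta)+o(1).$$

For (a), let $\bar O=\mathbb E[O\mid O\in B]$ and $\rho_B=\|\bar O\|_F/\sqrt d$, which we may assume positive. Choose $\beta$ with $\varphi'(\beta)=\rho(R)$, and put $A=\beta\bar O/\rho_B$. Jensen's inequality on $B$ gives

$$\beta\rho_B\le f_1(A)+R\ln2\le\beta\rho(R)+o(1).$$

For (b), the variable $\tau(O)$ is symmetric. The Gärtner–Ellis theorem gives $\Pr\{\tau(O)>\rho\}\ge\exp(-d^2(\varphi^*(\rho)+o(1)))$. For any $0<\rho<\rho(R)$, some $C_i$ therefore has $\tau(C_i)>\rho$ with probability tending to one. ∎

## C Proof of Theorem 2(a)

Choose $R_0<R$ with $D(R_0)\le D(R)+\delta/4$. For fixed $K$, rounding costs $O(d\ln d)$ bits per device and changes the error by $o(1)$, so we may ignore it.

For any fixed orthogonal $W_j$, the selected matrix $W_j^\top C$ has a conjugation-invariant law. Its mean is therefore $\rho_dI$. With $E_j=W_j-\hat W_j$, this gives

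$$\hat W_j^\top\hat W_j=\rho_d^2I,\qquad\mathbb E\,\hat W_j^\top E_j=0,\qquad\mathbb E\,E_j^\top E_j=(1-\rho_d^2)I.$$

The errors $e_{t,j}=v_j-x_{t,j}$ satisfy $e_{t,j}=\hat W_je_{t,j-1}+E_je_{t-1,j-1}$. Both vectors on the right are independent of the list of device $j$. Hence

$$\mathbb E\|e_{t,j}\|^2=\rho_d^2\,\mathbb E\|e_{t,j-1}\|^2+(1-\rho_d^2)\,\mathbb E\|e_{t-1,j-1}\|^2.$$

The boundary values are $\|e_{-1,j}\|=1$ and $e_{t,0}=0$ for $t\ge0$. So the error after $r$ rounds is $\Pr\{\mathrm{Bin}(K,1-\rho_d^2)\ge r\}$. Lemma 1(b) and Hoeffding's inequality finish the proof. ∎

## D Proof of Theorem 2(b)

We first add a few messages to an arbitrary protocol so that its posterior distributions become stable. We then show that its remaining uncertainty obeys a matrix version of the recursion in Appendix C. Finally, we show that these matrices are usually close to scalars.

### D.1 Three Lemmas

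**Lemma 2 (Stabilization).** Let $Y$ be a vector-valued function of a random variable $W$, with $\|Y\|^2\le2d$, and let $\lambda\ge1$. There is a function $q(W)$ with at most $e^{3d^2/\lambda}$ values such that, for all $m\ge1$,

$$\mathbb E\,w_q(m)\le\sqrt{\frac{1+\lambda\ln m}{d}},\qquad w_q(m):=\sup_{\mathcal N}\mathbb E\Big[\max_{z\in\mathcal N}\langle Y-\mathbb E[Y\mid q],z\rangle\Bigm|q\Big].$$

The supremum is over nonempty sets of at most $m$ vectors in the unit ball.

*Proof.* Let $|q|$ be the number of values of $q$. Choose a finite-valued $q$ that maximizes

$$d\,\mathbb E\|\mathbb E[Y\mid q]\|^2-\lambda\ln|q|$$

to within $1$. Comparison with a constant function gives $\lambda\ln|q|\le2d^2+1\le3d^2$.

Choose a set $\mathcal N$ for each value of $q$, and let $q'$ be the index of the maximizing $z$. Comparison with $(q,q')$ gives

$$d\,\mathbb E\|\mathbb E[Y\mid q,q']-\mathbb E[Y\mid q]\|^2\le1+\lambda\ln m.$$

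The maximizing $z$ is a function of $(q,q')$, so Cauchy–Schwarz proves the claim. ∎

The next lemma is the main step. Its test matrix $M$ may depend on the vector $b$ in any way.

**Lemma 3 (Transfer).** For all $C,\xi,\zeta>0$ there is $\eta>0$ such that the following holds for large $d$. Let $0\preceq Q\preceq I$ be fixed. Let $(b,M)$ be random, with $\|b\|\le C$ and $M$ symmetric of norm at most $1$. Put $X=bb^\top-Q/d$, and assume that $\mathbb E|\langle G,X\rangle|\le\eta$ for every fixed symmetric $G$ with $\|G\|\le1$. Let $E$ be independent of $(b,M)$, with $\|E\|\le2$. Then

$$\mathbb E|\langle M,EXE^\top\rangle|\le5\xi+\frac{12}{\sqrt d}\sup_{\mathcal N}\mathbb E\max_{z\in\mathcal N}\langle E,z\rangle,$$

where $\mathcal N$ ranges over sets of at most $e^{\zeta d^2}$ matrices in the Frobenius unit ball.

*Proof.* Take $n=\lceil d^{3/2}\rceil$ independent copies $(b_i,M_i)$, independent of $E$, with corresponding matrices $X_i$. Let

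$$\hat\eta=\sup_G\frac1n\sum_i|\langle G,X_i\rangle|,$$

where $G$ is symmetric with $\|G\|\le1$. Symmetrization and contraction, with random signs $\epsilon_i$, give

$$\mathbb E\hat\eta\le\eta+2\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|_1\le\eta+2(C^2+1)\sqrt{d/n}.$$

We condition on the copies and work on the event that $\hat\eta$ is small.

*Truncation.* Let $\Sigma=\frac dn\sum_ib_ib_i^\top$, and let $\Pi$ project onto its eigenvalues above $2$. Then

$$\tau(\Pi\Sigma)\le\hat\eta+\tau(\Pi)\le\hat\eta+\tfrac12\tau(\Pi\Sigma).$$

Hence $\frac1n\sum_i\|\Pi b_i\|^2\le2\hat\eta$. Put $b_i'=(I-\Pi)b_i$ and $X_i'=b_i'b_i'^\top-Q/d$. Then

$$\frac1n\sum_i\|X_i-X_i'\|_1\le2C\sqrt{2\hat\eta},\qquad\frac dn\sum_ib_i'b_i'^\top\preceq2I.\tag{1}$$

Write $\eta'=\hat\eta+2C\sqrt{2\hat\eta}$.

*A family of operators with small Frobenius norm.* For $\sigma\in\{\pm1\}^n$, let

$$A_\sigma=\frac dn\sum_i\sigma_iM_i\otimes X_i'.$$

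It acts on matrices by $Z\mapsto\frac dn\sum_i\sigma_iM_iZX_i'$. It is symmetric, and (1) gives $\|A_\sigma\|\le3$.

Let $\Gamma$ be a $d\times d$ matrix of independent standard Gaussians, and set

$$G=\frac{\sqrt d}n\sum_k\sigma_k\langle M_k,\Gamma\rangle X_k',\qquad V_i=\frac1n\sum_k\sigma_k\langle X_k',X_i'\rangle M_k.$$

The matrix $\mathbb E_\Gamma G^2$ is $1/d$ times the partial trace of $A_\sigma^2$ over the first factor. Thus $\mathbb E_\Gamma G^2\preceq9I$. Also, $\langle G,X_i'\rangle$ is a centered Gaussian with standard deviation $\sqrt d\|V_i\|_F$. Therefore

$$\frac{\|A_\sigma\|_F^2}{d^2}=\frac1n\sum_i\sigma_i\langle M_i,V_i\rangle\le\frac{\sqrt d}n\sum_i\|V_i\|_F=\sqrt{\frac\pi2}\;\mathbb E_\Gamma\frac1n\sum_i|\langle G,X_i'\rangle|.$$

Split $G$ spectrally at absolute value $h$. The part of norm at most $h$ contributes at most $h\eta'$ to the last average. The other part has absolute value $\preceq G^2/h$, so it contributes at most $9(C^2+1)/h$ in expectation. Optimizing $h$ gives

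$$\|A_\sigma\|_F^2\le C'\sqrt{\eta'}\,d^2\quad\text{for all }\sigma,$$

where $C'$ depends only on $C$.

*A net.* Let $P_\sigma$ project onto the eigenvalues of $A_\sigma$ of absolute value above $\xi$. Its rank is at most $C'\sqrt{\eta'}d^2/\xi^2$. Take a $\frac12$-net of the unit sphere of its range, of size at most $5^{\operatorname{rank}P_\sigma}$. Let $\mathcal N$ be the union of these nets and $\{0\}$. Since $n=o(d^2)$, we have $|\mathcal N|\le e^{\zeta d^2}$ when $\hat\eta$ is small enough and $d$ is large.

Using $\|E\|_F\le2\sqrt d$, we obtain

$$\frac1n\sum_i|\langle M_i,EX_i'E^\top\rangle|=\max_\sigma\frac{\langle E,A_\sigma E\rangle}d\le4\xi+\frac6{\sqrt d}\max_\sigma\|P_\sigma E\|_F\le4\xi+\frac{12}{\sqrt d}\max_{z\in\mathcal N}\langle E,z\rangle.$$

The set $\mathcal N$ is independent of $E$. By (1), restoring $X_i$ in place of $X_i'$ costs at most $8C\sqrt{2\hat\eta}$. On the event that $\hat\eta$ is not small, use $|\langle M_i,EX_iE^\top\rangle|\le4(C^2+1)$. By Markov's inequality, these two contributions total at most $\xi$ when $\eta$ is small and $d$ is large. Taking expectations proves the lemma. ∎

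For symmetric $N$, let $\alpha(N)=\tau(|N-\tau(N)I|)$ measure its distance from a scalar matrix.

**Lemma 4 (Mixing).** For all $R'>0$ and $\gamma\in(0,1]$ there is $\kappa>0$ such that the following holds for large $d$. Let $W$ be Haar conditioned on a set $B$ of measure at least $2^{-R'd^2}$, and let $E=W-\mathbb EW$. If $0\preceq N,N'\preceq I$ are fixed and $\alpha(N)\ge\gamma$, then

$$\mathbb E\|NE-EN'\|_F^2\ge\kappa d.$$

*Proof.* Let $m=\lfloor\gamma d/9\rfloor$. By pigeonhole, some $x\in[0,1]$ is within $\gamma/8$ of at least $m$ eigenvalues of $N'$. Since $\tau(|N-xI|)\ge\gamma/2$, at least $2m$ eigenvalues of $N$ are at distance at least $\gamma/4$ from $x$. Let $P'$ and $P$ project onto $m$ and $2m$ corresponding eigenvectors. Then

$$\|NE-EN'\|_F\ge\frac\gamma8\|PEP'\|_F.$$

Under unconditioned Haar measure, expose the images of the $m$ eigenvectors of $N'$ one at a time. Each is uniform on the sphere of a subspace that meets the range of $P$ in dimension at least $m$. Its projection on an $m$-dimensional part of this intersection has density at most $(d/2\pi)^{m/2}$. So, for every fixed $Z$ and $\theta>0$,

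$$\mathbb E_{\rm Haar}\,e^{-\theta\|P(O-Z)P'\|_F^2}\le\Big(\frac d{2\theta}\Big)^{m^2/2}.$$

Take $Z=\mathbb EW$. Conditioning on $B$ and Jensen's inequality give

$$\theta\,\mathbb E\|PEP'\|_F^2\ge\frac{m^2}2\ln\frac{2\theta}d-R'd^2\ln2.$$

Choose $\theta$ so that the right side equals $m^2$. Then $\theta\le C''d$, with $C''$ depending only on $\gamma$ and $R'$. ∎

### D.2 Extending the Protocol

We may assume that $\delta<D(R)$. By fixing the randomness, we may also assume that the protocol is deterministic. Let it have $r\le(D(R)-\delta)K$ rounds and error $\varepsilon$. Choose $R'>R$, depending only on $R$ and $\delta$, with

$$D':=D(R')\ge D(R)-\delta/4.$$

Put $T=\lfloor(D(R)-\delta/2)K\rfloor$. Below, $o(1)$ refers to $d\to\infty$ with all other parameters fixed, uniformly over protocols.

We extend the protocol to rounds $t=0,\dots,T$. The signal $v$ is published in round $0$, simultaneously with that round's messages. Let $\mathcal F_t$ be the finite $\sigma$-field generated by the blackboard after round $t$. The uncounted rounds generate $\mathcal F_{-1}$.

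Each message depends on only one matrix. So, given $\mathcal F_t$, the matrices are independent, and $W_j$ is Haar conditioned on a set $B_{t,j}$. This set is determined by $\mathcal F_{t-1}$ and the round-$t$ message of device $j$. Write

$$\bar W_{t,j}=\mathbb E[W_j\mid\mathcal F_t],\qquad E_{t,j}=W_j-\bar W_{t,j}.$$

For $t\ge0$ and $j\ge1$, omitting the indices $(t,j)$ on $\bar W$ and $E$, define

$$e_{t,j}=\bar We_{t,j-1}+Ee_{t-1,j-1},\qquad Q_{t,j}=\bar WQ_{t,j-1}\bar W^\top+\mathbb E[EQ_{t-1,j-1}E^\top\mid\mathcal F_t].\tag{2}$$

The boundary values are $e_{-1,j}=v_j$ and $Q_{-1,j}=I$, together with $e_{t,0}=0$ and $Q_{t,0}=0$ for $t\ge0$. We have $\|e_{t,j}\|\le3^K$. Because $\bar W\bar W^\top+\mathbb E[EE^\top\mid\mathcal F_t]=I$, we also have $0\preceq Q_{t,j}\preceq I$.

In round $t$, device $j$ writes three things.

1. It writes its original message, if there is one.
2. It writes $W_jx_{t-1,j-1}$ to accuracy $1/d$. Here $x_{t,j}$ follows the recursion of Algorithm 2, with $\bar W_{t,j}$ in place of $\hat W_j$.
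3. It writes the value $q(W_j)$ from Lemma 2, applied to $Y=(W_j,\,W_jQ_{t-1,j-1}W_j^\top)$ under the law of $W_j$ given $\mathcal F_{t-1}$ and items 1 and 2.

This construction has three consequences.

First, $x_{t,j}$ is $\mathcal F_t$-measurable, and comparing the two recursions gives

$$\|v_j-x_{t,j}-e_{t,j}\|=o(1).\tag{3}$$

Second, let $z$ have norm $O(1)$ and be determined by $\mathcal F_t$ and the matrices of the other devices. Lemma 2 with $\mathcal N=\{\pm z/\|z\|\}$ gives

$$\mathbb E|\langle Y-\mathbb E[Y\mid\mathcal F_t],z\rangle|=o(1).\tag{4}$$

Third, we can fix $\lambda$ so large that the extended protocol has rate at most $(R+R')/2$ for large $d$. With $v$ and the other matrices fixed, the transcript then takes at most $2^{(R+R')d^2/2}$ values as $W_j$ varies. The sets $B_{T,j}$ are its level sets. Hence

$$\Pr\{\text{every }B_{t,j}\text{ has measure at least }2^{-R'd^2}\}=1-o(1).\tag{5}$$

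### D.3 State Evolution

**Lemma 5.** For $-1\le t\le T$ and $0\le j\le K$, uniformly over $\mathcal F_t$-measurable symmetric $M$ with $\|M\|\le1$,

$$\mathbb E\big|e_{t,j}^\top Me_{t,j}-\tau(MQ_{t,j})\big|=o(1).$$

*Proof.* The case $j=0$, $t\ge0$ is trivial. For $t=-1$, condition on all the matrices. The quadratic form in $v$ has mean $\tau(M)$ and variance at most $2/d$.

Now induct on $(t,j)$. Write $a=e_{t,j-1}$, $b=e_{t-1,j-1}$ and $Q=Q_{t-1,j-1}$. Then

$$e_{t,j}^\top Me_{t,j}=a^\top\bar W^\top M\bar Wa+2\langle E,M\bar Wab^\top\rangle+b^\top E^\top MEb.$$

By induction, the first term is within $o(1)$ in $L^1$ of $\tau(M\bar WQ_{t,j-1}\bar W^\top)$. The second term is $o(1)$ in $L^1$ by (4).

For the third term, condition on $\mathcal F_{t-1}$ and the round-$t$ message of device $j$. Then $Q$ is fixed and $E$ is a function of $W_j$. The pair $(b,M)$ is a function of $v$ and the other matrices, so it is independent of $E$. The conditional law of $b$ is its law given $\mathcal F_{t-1}$.

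The inductive hypothesis allows a different test matrix on each atom of $\mathcal F_{t-1}$. So, for every $\eta>0$, the assumption of Lemma 3 holds on atoms of total probability $1-o(1)$. Lemmas 3 and 2 now give, for all $\xi,\zeta>0$,

$$\mathbb E\big|b^\top E^\top MEb-\tau(MEQE^\top)\big|\le5\xi+12\sqrt{\lambda\zeta}+o(1).$$

Since $\xi$ and $\zeta$ are arbitrary, the left side is $o(1)$. Finally,

$$EQE^\top=W_jQW_j^\top-\bar WQ\bar W^\top-\bar WQE^\top-EQ\bar W^\top.$$

By (4), $\tau(MEQE^\top)$ is therefore within $o(1)$ in $L^1$ of its conditional expectation given $\mathcal F_t$. This matches (2). ∎

Put $N_{t,j}=I-Q_{t,j}$ and $\nu_{t,j}=\mathbb E\,\tau(N_{t,j})$. For $r\le t\le T$, the output $\hat v$ is $\mathcal F_t$-measurable. Let $M$ project onto the orthogonal complement of $x_{t,K}-\hat v$. By (3) and Lemma 5,

$$\varepsilon\ge\mathbb E\|M(v_K-\hat v)\|^2=\mathbb E\,\tau(MQ_{t,K})+o(1).$$

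The projection removes at most one dimension, so

$$\nu_{t,K}\ge1-\varepsilon-o(1)\qquad(r\le t\le T).\tag{6}$$

### D.4 The Speed of Propagation

The matrices $N_{t,j}$ satisfy the same recursion as $Q_{t,j}$, with $N_{-1,j}=0$ and $N_{t,0}=I$ for $t\ge0$. Let

$$H_{t,j}=I-\bar W_{t,j}^\top\bar W_{t,j}=\mathbb E[E_{t,j}^\top E_{t,j}\mid\mathcal F_t].$$

Conditional Jensen gives $\mathbb E[H_{t,j}\mid\mathcal F_{t-1}]\preceq H_{t-1,j}$. Define

$$J_{t,j}=\frac1d\|N_{t,j}\bar W-\bar WN_{t,j-1}\|_F^2+\frac1d\,\mathbb E\big[\|N_{t,j}E-EN_{t-1,j-1}\|_F^2\bigm|\mathcal F_t\big].$$

Taking traces in the recursion for $p=1$, and expanding the squares in $J_{t,j}$ for $p=2$, gives

$$\tau(N_{t,j}^p)+(p-1)J_{t,j}=\tau(N_{t,j-1}^p)-\tau(H_{t,j}N_{t,j-1}^p)+\tau(H_{t,j}N_{t-1,j-1}^p).$$

In expectation, the last term is at most $\mathbb E\,\tau(H_{t-1,j}N_{t-1,j-1}^p)$. Summing over time therefore telescopes:

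$$\sum_{u=0}^t\mathbb E\big[\tau(N_{u,j}^p)+(p-1)J_{u,j}\big]\le\sum_{u=0}^t\mathbb E\,\tau(N_{u,j-1}^p)-\mathbb E\,\tau(H_{t,j}N_{t,j-1}^p).\tag{7}$$

**The matrices are usually almost scalar.** Take $p=2$ and $t=T$ in (7), and sum over $j$. This gives $\sum_{t,j}\mathbb EJ_{t,j}\le T+1\le K$.

Fix $\gamma=\delta^3/32$, and let $\kappa$ come from Lemma 4. On the event in (5), $\alpha(N_{t,j})\ge\gamma$ implies $J_{t,j}\ge\kappa$. Since $\alpha(N_{t,j})\le1$ and $\alpha(N_{t,0})=0$,

$$\sum_{t=0}^T\sum_{j=0}^K\mathbb E\,\alpha(N_{t,j})\le\gamma K^2+\frac K\kappa+o(1).\tag{8}$$

**Comparison with a binomial.** On the event in (5), Lemma 1(a) gives $\tau(H_{t,j})\ge D'-o(1)$. Since $\|H_{t,j}\|\le1$,

$$\mathbb E\,\tau(H_{t,j}N_{t,j-1})\ge D'\nu_{t,j-1}-\mathbb E\,\alpha(N_{t,j-1})-o(1).$$

Let $A_{t,j}=\sum_{u=0}^t\nu_{u,j}$, with $A_{t,j}=0$ for $t<0$. Inequality (7) with $p=1$ now gives

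$$A_{t,j}\le(1-D')A_{t,j-1}+D'A_{t-1,j-1}+\mathbb E\,\alpha(N_{t,j-1})+o(1).$$

Sum once more in time. For $t\le T$, the quantities $C_{t,j}=\sum_{u=0}^tA_{u,j}$ satisfy

$$C_{t,j}\le(1-D')C_{t,j-1}+D'C_{t-1,j-1}+\sum_{u=0}^T\mathbb E\,\alpha(N_{u,j-1})+o(1).$$

We have $C_{t,0}\le K^2$, and $C_{t,j}=0$ for $t<0$. Iterate in $j$ and use (8):

$$C_{T,K}\le K^2\Pr\{\mathrm{Bin}(K,D')\le T\}+\gamma K^2+\frac K\kappa+o(1).$$

Since $T\le(D'-\delta/4)K$, the probability is at most $e^{-\delta^2K/8}$.

We may assume $\varepsilon<1$. Then (6) and $T-r+1\ge\delta K/2$ give

$$C_{T,K}=\sum_{u=0}^T(T-u+1)\nu_{u,K}\ge(1-\varepsilon)\frac{\delta^2K^2}8-o(1).$$

Combining the two bounds,

$$1-\varepsilon\le\frac\delta4+\frac8{\delta^2}\Big(e^{-\delta^2K/8}+\frac1{\kappa K}\Big)+o(1).$$

The constant $\kappa$ depends only on $R$ and $\delta$. The right side is therefore below $\delta$ once $K$, and then $d$, is large. ∎

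## E Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Suppose a protocol has rate $R$, error at most $\varepsilon$ and at most $(D(R)-\delta)n$ rounds. We use it on an isometric instance $(O_1',\dots,O_n',v')$, whose target is $y=O_n'\cdots O_1'v'$.

Use public randomness to sample $v$ and the first $K-n$ modules, and let $x=v_{K-n}$. Choose an orthogonal matrix $G$, depending only on $x$ and $v'$, with $Gx=\|x\|v'$. Give the last $n$ devices the orthogonal factors $O_1'G,O_2',\dots,O_n'$. The simulated instance satisfies Assumption 1, and

$$v_K=\|x\|\,SO_n'\cdots SO_1'v'.$$

Since $\mathbb E[O^\top SO]=\mu I$ and $\mathbb E\|x\|^2=1$, we have $\mathbb E\langle v_K,\|x\|y\rangle=\mu^n$. Cauchy–Schwarz then gives

$$\mathbb E\langle\hat v,\|x\|y\rangle\ge\mu^n-\sqrt\varepsilon\ge\delta.$$

For each value of the public randomness, the simulation is a rate-$R$ protocol for the isometric instance. Let $\bar y$ be the conditional mean of $y$ given the blackboard and that randomness. Apply Theorem 2(b) with $\min\{\delta,\delta^2/5\}$ in place of $\delta$, and with output $\bar y$. Given the public randomness, the mean of $\|\bar y\|^2$ is at most $\delta^2/5$. Since $\mathbb E\|\hat v\|^2\le4$,

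$$\mathbb E\langle\hat v,\|x\|y\rangle=\mathbb E\langle\hat v,\|x\|\bar y\rangle\le\frac{2\delta}{\sqrt5}<\delta.$$

This is a contradiction. ∎

**Proof of Corollary 1.** The upper bound follows from ordinary backpropagation with rounding and from Theorem 1 at rate $\min\{R,1\}$. The ceiling is absorbed into $C$ because $s^2\le\Lambda$.

For the lower bound, take

$$\delta=\tfrac12\min\{D(R),1-\sqrt\varepsilon\},\qquad n=\min\{K,\lfloor\delta/s^2\rfloor\}.$$

Then $\mu^n\ge1-ns^2/2\ge\sqrt\varepsilon+\delta$. If $n\ge n_0$, Theorem 3 gives $r^*>D(R)n/2$. Otherwise $\min\{K,s^{-2}\}$ is bounded by a constant, and $r^*\ge1$ because $\mathbb E[v_K\mid v]=0$.

Finally, suppose that $K\to\infty$ and $s^2K\to0$. Then $\mu^K\to1$, and Theorem 3 with $n=K$ gives $r^*\ge(D(R)-o(1))K$. Conversely,

$$\mathbb E\|v_K-O_K\cdots O_1v\|^2=2-2\mu^K\le s^2K.$$

Running Algorithm 2 on the $O_j$ therefore gives $r^*\le(D(R)+o(1))K$, by Theorem 2(a). ∎
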